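Claude

*Autonomous unpublished manuscript*

Statistics / *Statistiques*

# On the price of not assuming stationarity in spatial conditional quantile estimation

*Sur le prix à payer pour ne pas supposer la stationnarité dans l'estimation spatiale du quantile conditionnel*

**Abstract.** A kernel on the locations protects a conditional quantile estimator against non-stationarity, but wastes data when the field is stationary. We ask whether one estimator can be optimal in both situations. We assume bounded responses, a regular design, Hölder conditional laws, and mixing coefficients on $\mathbb Z^N$ of order at most $(\text{cardinality})^{\nu}(\text{distance})^{-\mu}$, with $\nu\ge1$ and $\mu\ge 2N$. In quadratic mean, the two minimax rates are those of independent data. Keeping the stationary rate costs a logarithmic factor in the other one when $\mu$ exceeds an explicit threshold. Below this threshold it costs a power of the sample size, which we compute. For every $q>0$, we also determine which pairs of $L^q$ exponents are attainable.

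**Résumé.** Un même estimateur du quantile conditionnel peut-il être optimal pour les champs stationnaires et localement stationnaires ? Pour des réponses bornées, sous des hypothèses de régularité et de mélange polynomial, le coût en moyenne quadratique est logarithmique au-dessus d'un seuil de mélange explicite et polynomial en dessous. Nous déterminons aussi les couples d'exposants atteignables dans $L^q$.

**Mathematical subject classification (2010).** 62G08, 62G20, 62M30, 62C20.

## 1. Introduction

In spatial prediction, one rarely knows whether the process has the same law throughout the region under study. If it does, all the sites should be used. If it does not, only those near the site of interest are relevant.

For strictly stationary random fields, kernel conditional quantile estimators were studied by Ould Abdi et al. [15] and by Dabo-Niang and Thiam [6]. Dabo-Niang et al. [5] used a second kernel, acting on the locations, in mean regression. Kanga et al. [10] brought this device to the quantiles of non-stationary fields. Its bandwidth $\rho$ reduces the effective sample size by a factor $\rho^N$, whether or not the field is stationary. This raises the following question: *if an estimator must keep the optimal rate on stationary fields, how well can it do on non-stationary ones?*

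With independent noise, such two-class problems have a classical answer: the loss is a power of a logarithm (Lepski [11], Brown and Low [4]). Bertin and Klutchnikoff [3] obtained adaptive pointwise density estimators for weakly dependent sequences. For random fields, the mixing bound usually grows with the cardinalities of the two sets, as in Takahata [16], Tran [17] and hypothesis (H₈) of [10]. Moment inequalities such as that of Fazekas et al. [8] give sufficient conditions for the usual rates. To our knowledge, the cost of adaptation under this mixing condition has not been determined.

We determine it here, for bounded responses and under hypotheses (H₁)–(H₄) below. The logarithmic cost becomes polynomial at a sharp threshold, even when dependence affects neither minimax rate. The reason is that a strictly stationary field can imitate a local departure from stationarity with polynomially small probability. We find the exact exponent of this probability.

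Several ingredients are borrowed. Medians of block estimators were used under mixing by Lerasle and Oliveira [13] and by Lovas and Tukora [14], and in regression by Ben-Hamou and Guyader [1]. Combining intervals across scales follows [11], Goldenshluger and Nemirovski [9] and Devroye et al. [7]. The lower bound uses moment matching, as in Lepski et al. [12], and is related to the $k$-wise independent laws of Benjamini et al. [2]. The new steps are a deviation inequality that applies the mixing condition only to subsamples, and a stationary construction that matches it.

Section 2 defines the estimator and states the results. Section 3 contains the proofs.

## 2. New adaptive quantile estimator

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})\in\mathbb R^d\times[0,1]$, $\mathbf i\in\mathbb Z^N$, with $d,N\ge1$. Put $\mathcal I_n=\{1,\dots,n\}^N$ and $\hat n=n^N$. The field is observed on $\mathcal I_n\setminus\{\mathbf i_0\}$, where $\mathbf i_0\in\mathcal I_n$ may depend on $n$. Write $F_{\mathbf i}(y|z)=\mathbb P(Y_{\mathbf i}\le y\mid X_{\mathbf i}=z)$. For fixed $x\in\mathbb R^d$ and $\alpha\in(0,1)$, the target is the $\alpha$-quantile $t$ of $F_{\mathbf i_0}(\cdot|x)$.

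Fix $\Lambda\ge2$ and smoothness exponents $s_1,s_2\in(0,1]$, for the covariate and the location respectively. An index $\iota$ distinguishes the stationary problem ($\iota=0$) from the non-stationary one ($\iota=1$). Set
$$\tau=d/s_1,\quad \sigma_0=0,\quad \sigma_1=N/s_2,\quad D_\iota=2+\tau+\sigma_\iota,\quad K=\Lambda^2(3+\sqrt N).$$

To an accuracy $u\in[\hat n^{-1/D_\iota},1]$ we associate the bandwidths
$$b=u^{1/s_1},\qquad \rho=u^{\sigma_\iota/N}.\tag{1}$$
Thus there is no spatial localization when $\iota=0$.

Let $J=O(\log n)$ be an odd integer, $J'=\lceil (J+1)^{1/N}\rceil$ and $\ell=\lfloor n\rho/(2J')\rfloor$. For large $n$ we have $\ell\ge1$. Choose a cube of side $2J'\ell$ in $\mathcal I_n$ that contains $\mathbf i_0$. Inside it, choose cubes $\mathcal A_1,\dots,\mathcal A_J$ of side $\ell$ that avoid $\mathbf i_0$ and are at mutual distances at least $\ell$.

On each block $\mathcal A_l$, compute the empirical $\alpha$-quantile of $\{Y_{\mathbf i}:\mathbf i\in\mathcal A_l,\ \|X_{\mathbf i}-x\|\le b\}$, with value $0$ if this set is empty. This is an unsmoothed, uniform-kernel version of the estimator of [10]. Let $T_u$ be the median of these $J$ values, and put
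$$\mathcal C_u=[T_u-Ku,\ T_u+Ku].$$

For $T\in[0,1]$, define $\Pi_{\iota,w,J}(T)$ by projecting $T$ successively onto $\mathcal C_w,\mathcal C_{2w},\mathcal C_{4w},\dots$, as long as the index is at most $1$. Our estimator is
$$\tilde t=\Pi_{1,w_1,J_1}\big(\Pi_{0,w_0,J_0}(0)\big).\tag{2}$$
It first estimates $t$ as if the field were stationary, and moves this value only when a local interval excludes it. The tuning parameters are specified in the proofs. They depend on $n$, the loss and the constants of the model.

### 2.1. Assumptions

Let $\mathbb B$ be the closed unit ball centred at $x$. Densities on $\mathbb B$ and $\mathbb B^2$ are taken with respect to the uniform probability.

**(H₁)** On $\mathbb B$, each $X_{\mathbf i}$ has a density between $1/\Lambda$ and $\Lambda$. For $\mathbf i\ne\mathbf i'$, the pair $(X_{\mathbf i},X_{\mathbf i'})$ has a density at most $\Lambda$ on $\mathbb B^2$.

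**(H₂)** $F_{\mathbf i_0}(\cdot|x)$ has a density at least $1/\Lambda$ on $[0,1]$.

**(H₃)** For all $\mathbf i,\mathbf i',y$ and all $z,z'\in\mathbb B$,
$$|F_{\mathbf i}(y|z)-F_{\mathbf i'}(y|z')|\le\Lambda\big(\|z-z'\|^{s_1}+\|(\mathbf i-\mathbf i')/n\|^{s_2}\big).$$

**(H₄)** For disjoint finite sets $E,E'$, the strong mixing coefficient between $(Z_{\mathbf i})_{\mathbf i\in E}$ and $(Z_{\mathbf i})_{\mathbf i\in E'}$ satisfies
$$\alpha(E,E')\le\Lambda\,(|E|+|E'|)^{\nu}\operatorname{dist}(E,E')^{-\mu},$$
where $\nu\ge1$ and $\theta:=\mu/N\ge2$.

Let $\mathcal P_1$ be the class of laws satisfying (H₁)–(H₄), and let $\mathcal P_0\subset\mathcal P_1$ consist of the strictly stationary ones. For $q>0$ and an estimator $T$, put
$$R_\iota(T)=\sup_{\mathcal P_\iota}\big(\mathbb E|T-t|^q\big)^{1/q}.$$
The letters $c,C$ denote positive constants that do not depend on $n$, $u$ or the law, and $n$ is always large enough.

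**Remark 1.** (H₃) quantifies the local identical distribution assumed in [10]. (H₄) is the mixing condition of [10] with the cardinality factor of its hypothesis (H₈). Our upper bounds also apply, with $\nu=1$, to the factor $\min(|E|,|E'|)$. We do not claim that they are sharp for that factor.

### 2.2. Main results

For integers $j\ge1$, set
$$\gamma_j=2\min(j,\nu)+\tau\min(2j,\nu).$$

**Theorem 2.** *Let $q>0$ and $g=q/D_0$. Under (H₁)–(H₄), assume that*
$$g<\theta\quad\text{and}\quad\gamma_{\lfloor g\rfloor+1}\le D_0\theta,\tag{3}$$
*which always holds for $q\le2$. Define*
$$\theta_c=\nu+\frac{q\sigma_1}{D_0^2}.$$

*(a) For $\iota=0,1$, we have $\inf_TR_\iota(T)\asymp\hat n^{-1/D_\iota}$.*

*(b) If $\theta>\theta_c$, let $r_n=(\log\hat n/\hat n)^{1/D_1}$. If $\theta<\theta_c$, let $r_n=\hat n^{-1/D_*}$, where*
$$D_*=\min_{j\in\mathbb N,\ j>g}\ \max\left\{\frac{jD_1-q}{j-g},\ \frac{\gamma_j+\sigma_1\theta-q}{\theta-g}\right\}>D_1.\tag{4}$$
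*Every sequence of estimators with $R_0(T_n)=O(\hat n^{-1/D_0})$ satisfies $\liminf R_1(T_n)/r_n>0$. With suitable tuning, the estimator (2) satisfies both*
$$R_0(\tilde t)=O(\hat n^{-1/D_0})\quad\text{and}\quad R_1(\tilde t)=O(r_n).$$

*(c) If $\theta=\theta_c$, the conclusions for $\theta>\theta_c$ hold with an additional power of $\log\hat n$ in the upper bound on $R_1(\tilde t)$.*

For example, take $N=2$, $d=1$, $s_1=s_2=1$, $q=2$ and $\mu=10$. The two minimax rates are $\hat n^{-1/3}$ and $\hat n^{-1/5}$ for every $\nu$. If the first is kept, the best possible second rate is as follows.

| $\nu$ | $r_n$ |
|---|---|
| $\nu=4$ | $(\log\hat n/\hat n)^{1/5}$ |
| $\nu=5$ | $\hat n^{-13/69}$ |
| $\nu\ge8$ | $\hat n^{-13/72}$ |

The next result removes condition (3) and describes the whole trade-off. Call $(\kappa_0,\kappa_1)$ *attainable* if, for each $\varepsilon>0$, some sequence of estimators satisfies $R_\iota(T_n)=O(\hat n^{-\kappa_\iota+\varepsilon})$ for both values of $\iota$. For $0\le z\le1/D_\iota$, let
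$$I_\iota(z)=\min_{1\le j\le\lceil\nu\rceil}\max\big\{(j-1)(1-D_\iota z),\ \theta-(\gamma_j+\sigma_\iota\theta)z\big\}.$$

**Theorem 3.** *Under (H₁)–(H₄), let $q>0$ and $0<\kappa_1\le\kappa_0$. The pair $(\kappa_0,\kappa_1)$ is attainable if and only if, for $\iota=0$ and $\iota=1$,*
$$\kappa_\iota\le1/D_\iota\quad\text{and}\quad I_\iota(z)\ge q(\kappa_0-z)\ \text{ for all }z\in[0,\kappa_\iota].\tag{5}$$

**Corollary 4.** *Under (H₁)–(H₄), for every $q>0$, we have $\inf_TR_\iota(T)=\hat n^{-\kappa_\iota^*+o(1)}$, where*
$$\kappa_\iota^*=\min\Big\{\frac1{D_\iota},\ \min_{0\le z\le1/D_\iota}\Big(z+\frac{I_\iota(z)}q\Big)\Big\}.$$
*Moreover, $\kappa_\iota^*=1/D_\iota$ if and only if $q\le D_\iota\theta$ and $\gamma_{\lceil q/D_\iota\rceil}\le D_0\theta$.*

In particular, the $L^q$ bound of [10, Theorem 3], which is stated for all integers $q$, cannot be uniform over $\mathcal P_0$ when $q$ is large.

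Adaptation can also fail completely. Suppose that $\nu\le\theta$, $q=D_0\theta$ and $\sigma_1\ge D_0$. Then $\kappa_0^*=1/D_0$, while the term $j=1$ gives $I_1(z)<\theta-qz$ for small $z>0$. Hence an estimator with the optimal stationary exponent has no polynomial rate on $\mathcal P_1$.

## Conclusion

Under (H₁)–(H₄) and (3), one can localize in space without losing the stationary rate. The cost is logarithmic when $\mu\ge N\theta_c$ and polynomial otherwise, whatever the estimator. The exact power of the logarithm at $\mu=N\theta_c$ remains open, as does the sharp threshold for the factor $\min(|E|,|E'|)$.

## 3. Proofs

For a given $\iota$ and $u\in[\hat n^{-1/D_\iota},1]$, put $p=b^d=u^\tau$, $\beta_j=\gamma_j+\sigma_\iota\theta$ and
$$A(u)=(\hat nu^{D_\iota})^{-1}\le1,\qquad B_j(u)=\hat n^{-\theta}u^{-\beta_j},\qquad\Delta(u)=\max_{j\ge1}\min\{A(u)^{j-1},B_j(u)\}.$$
For $j\ge\nu$ we have $\gamma_j=D_0\nu$, and we write $\beta_\infty$, $B_\infty$ for the corresponding values. The maximum is therefore attained at some $j\le\lceil\nu\rceil$, and $\Delta(\hat n^{-z})=\hat n^{-I_\iota(z)}$.

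Sums over $u$ run over $\{w,2w,4w,\dots\}\cap(0,1]$. We set
$$\Sigma_\iota(w,J)=\sup_{\mathcal P_\iota}\sum_uu^q\,\mathbb P(t\notin\mathcal C_u).$$
The theorems follow from Lemmas 5, 6 and 7, which are stated after the first proof.

**Proof of Theorem 2.** If $q\le2$, then $g<1$ and $\gamma_1\le2D_0$, so (3) holds.

*Part (a).* Take $k=\lfloor g\rfloor+1$, $J=4k+1$ and $w=\hat n^{-1/D_\iota}$. Then $A(u)=(w/u)^{D_\iota}$. By (3), $B_k\le A^\theta$ and $D_\iota\min(k,\theta)>q$. Lemma 6(i) gives $\Sigma_\iota(w,J)\le Cw^q$, and Lemma 5 gives the upper bound. The lower bound follows from Lemma 7 with $u=w$, since $\mathcal P_0\subset\mathcal P_\iota$.

From now on $(w_0,J_0)$ is the choice just made for $\iota=0$, and $A,B_j,\Delta$ refer to $\iota=1$. By (6), the remaining upper bounds follow once we find $w_1$ of the announced order such that
$$\Sigma_1(w_1,J_1)=O(\hat n^{-g}).$$
Denote the two fractions in (4) by $x_j$ and $y_j$. Then
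$$x_j=D_1+\frac{\sigma_1g}{j-g},\qquad y_\infty=D_1+\frac{D_0(\theta_c-\theta)}{\theta-g}.$$
Thus $x_j$ decreases to $D_1$, while $y_j$ is nondecreasing and eventually equal to $y_\infty$.

*The case $\theta<\theta_c$.* Here $y_\infty>D_1$, so the minimum in (4) is attained and exceeds $D_1$. Let $j$ be a minimizer, $J_1=4j+1$ and $w_1=\hat n^{-1/D_*}$. By Lemma 6(i),
$$\Sigma_1(w_1,J_1)\le C\sum_u\Big(\hat n^{-j}u^{-D_*(j-g)}+\hat n^{-\theta}u^{-D_*(\theta-g)}\Big)\le C\hat n^{-g}.$$

For the lower bound, let $j$ now be the smallest integer greater than $g$ with $y_j\ge D_*$. It exists because $\max(x_j,y_j)\ge D_*$ and $x_j\to D_1$. Fix $\varepsilon\in(0,1)$ and take $u=\varepsilon\hat n^{-1/D_*}$. Then
$$u^qB_j(u)\ge\varepsilon^{-D_*(\theta-g)}\hat n^{-g}.$$
If $j-1>g$, minimality gives $x_{j-1}\ge D_*$, so
$$u^qA(u)^{j-1}\ge\varepsilon^{-D_*(j-1-g)}\hat n^{-g}.$$
If $j-1\le g$, then
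$$u^qA(u)^{j-1}\ge u^qA(u)^g=u^{-\sigma_1g}\hat n^{-g}\ge\varepsilon^{-\sigma_1g}\hat n^{-g}.$$
In both cases $u^q\Delta(u)\ge\varepsilon^{-c}\hat n^{-g}$, with $c>0$ independent of $\varepsilon$. If $R_0(T_n)^q=O(\hat n^{-g})$, a small enough $\varepsilon$ excludes the second alternative of Lemma 7. The first alternative gives $R_1(T_n)\ge cu$.

*The case $\theta\ge\theta_c$.* Choose an odd $J_1\asymp\log\hat n$ for which the exponential term in Lemma 6(ii) is $O(\hat n^{-g})$. If $\hat nw_1^{D_1}\ge C_1J_1$, then
$$\Sigma_1(w_1,J_1)\le C\hat n^{-g}+C(\log\hat n)^{\nu+\theta+2}\,\hat n^{-\theta}\sum_uu^{-y_\infty(\theta-g)}.$$
If $\theta>\theta_c$, then $y_\infty<D_1$, and the last term is $o(\hat n^{-g})$ for $\hat nw_1^{D_1}=C_1J_1$. If $\theta=\theta_c$, then $y_\infty=D_1$, and it suffices to take for $\hat nw_1^{D_1}$ a large power of $\log\hat n$.

For the lower bound, take $u=(\varepsilon\log\hat n/\hat n)^{1/D_1}$. Then $u^qe^{-C/A(u)}\ge\hat n^{-q/D_1-C\varepsilon}$, which is of larger order than $\hat n^{-g}$ for small $\varepsilon$. Lemma 7 again gives $R_1(T_n)\ge cu$. □

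**Lemma 5.** *For every $[0,1]$-valued estimator $T$,*
$$\mathbb E|\Pi_{\iota,w,J}(T)-t|^q\le\mathbb E\min(|T-t|,2Kw)^q+(4K)^q\sum_uu^q\,\mathbb P(t\notin\mathcal C_u).$$
*In particular,*
$$\begin{aligned}R_0(\tilde t)^q&\le C\big(w_0^q+\Sigma_0(w_0,J_0)+\Sigma_1(w_1,J_1)\big),\\ R_1(\tilde t)^q&\le C\big(w_1^q+\Sigma_1(w_1,J_1)\big).\end{aligned}\tag{6}$$

**Lemma 6.** *The following bounds hold uniformly over $\mathcal P_\iota$.*

*(i) For $1\le j\le J/4$, we have $\mathbb P(t\notin\mathcal C_u)\le C_J\big(A(u)^j+B_j(u)\big)$.*

*(ii) There are constants $c,C,C_1$, independent of $J$, such that $\hat nu^{D_\iota}\ge C_1J$ implies*
$$\mathbb P(t\notin\mathcal C_u)\le2e^{-cJ}+CJ^{\nu+\theta+2}B_\infty(u).$$

**Lemma 7.** *Let $c_0=\alpha(1-\alpha)/4$ and $\hat n^{-1/D_\iota}\le u\le1/2$. Every estimator $T$ satisfies at least one of the inequalities*
$$\sup_{\mathcal P_\iota}\mathbb P(|T-t|\ge c_0u)\ge\frac14,\qquad\sup_{\mathcal P_0}\mathbb P(|T-t|\ge c_0u)\ge c\max\big\{\Delta(u),e^{-C/A(u)}\big\}.$$

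**Proof of Theorem 3.** Suppose that the pair is attainable. Lemma 7 with $u=\hat n^{-1/D_\iota}$ shows that $\kappa_\iota\le1/D_\iota$.

Let $0<z<\kappa_\iota$, $0<\varepsilon<\kappa_\iota-z$ and $u=\hat n^{-z}$. For the estimators associated with $\varepsilon$, Markov's inequality excludes the first alternative of Lemma 7. Hence $R_0(T_n)^q\ge c\hat n^{-qz-I_\iota(z)}$. Letting $\varepsilon\to0$ gives the inequality in (5). Continuity extends it to the endpoints.

Conversely, assume (5). We first note that, for $J=4k+1$,
$$\mathbb P(t\notin\mathcal C_u)\le C_k\big(A(u)^k+\Delta(u)\big).\tag{7}$$
If $B_k\le A^k$, this follows from Lemma 6(i). Otherwise, let $j\ge1$ be the first index with $B_j>A^j$. Lemma 6(i) at index $j$ bounds the probability by $CB_j$. At index $j-1$ it gives $CA^{j-1}$, a bound that is trivial when $j=1$. This proves (7).

Fix $0<\varepsilon<\kappa_1$. Take $w_\iota=\hat n^{-\kappa_\iota+\varepsilon}$ and $J_\iota=4k+1$, with $kD_0\varepsilon\ge q\kappa_0$. For $u\ge w_\iota$ we have $A(u)^k\le\hat n^{-q\kappa_0}$, and (5) gives $u^q\Delta(u)\le\hat n^{-q\kappa_0}$. Thus $\Sigma_\iota(w_\iota,J_\iota)=O(\hat n^{-q\kappa_0}\log\hat n)$, and (6) concludes the proof. □

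**Proof of Corollary 4.** Since $I_\iota\ge0$, the number $\kappa_\iota^*$ is the largest $\kappa\le1/D_\iota$ such that $I_\iota(z)\ge q(\kappa-z)$ on $[0,\kappa]$.

For $\iota=0$, the necessity argument above uses only $R_0$, and the first stage of (2) gives sufficiency. For $\iota=1$, apply Theorem 3 with $\kappa_0=\kappa_1$, noting that $I_0\ge I_1$ on $[0,1/D_1]$.

Finally, $\kappa_\iota^*=1/D_\iota$ means that, for every $j$ with $j-1<q/D_\iota$,
$$\theta-\beta_jz\ge(q/D_\iota)(1-D_\iota z)\quad\text{on }[0,1/D_\iota].$$
Checking the two endpoints gives the stated conditions. □

**Proof of Lemma 5.** Projection onto an interval containing $t$ does not increase the distance to $t$, and leaves it at most equal to the length of the interval. If all the intervals contain $t$, the final error is therefore at most $\min(|T-t|,2Kw)$.

Otherwise, let $u$ be the largest index with $t\notin\mathcal C_u$. If $2u\le1$, the error is at most $4Ku$ after the projection onto $\mathcal C_{2u}$, and does not increase afterwards. If $2u>1$, the error is at most $1\le4Ku$, because all the iterates lie in $[0,1]$. □

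**Proof of Lemma 6.** Each block has $v=\ell^N\ge c\hat nu^{\sigma_\iota}/J$ sites. Put $\delta=pu$ and
$$\xi^y_{\mathbf i}=\mathbf 1\{\|X_{\mathbf i}-x\|\le b,\ Y_{\mathbf i}\le y\}.$$
Call a block *$y$-bad* if the average of $\xi^y$ over it differs from its expectation by at least $\delta$.

*Step 1: reduction to bad blocks.* For $\mathbf i$ in a block and $\|z-x\|\le b$, (H₃) gives
$$|F_{\mathbf i}(y|z)-F_{\mathbf i_0}(y|x)|\le\Lambda(1+\sqrt N)u.$$
When $\iota=0$, we use here that $F_{\mathbf i}$ does not depend on $\mathbf i$.

If a block quantile exceeds $y=t+Ku$, then $y<1$ and the block average of $\xi^y-\alpha\xi^1$ is nonpositive. By (H₁) and (H₂), its expectation is at least
$$(p/\Lambda)\big(K/\Lambda-\Lambda(1+\sqrt N)\big)u=2\delta.$$
So the block is $y$-bad or $1$-bad. If a block quantile is below $y=t-Ku$, the same argument applies with the signs reversed, including when the sample is empty.

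Consequently, $t\notin\mathcal C_u$ implies that at least $J/4$ blocks are $y$-bad for one $y\in\{t-Ku,t+Ku,1\}$. Fix $y$ in this set, and let $\bar\xi_l$ be the average of $\xi^y$ over $\mathcal A_l$.

*Step 2: variance.* We use the classical inequality $|\operatorname{Cov}(U,U')|\le4\|U\|_\infty\|U'\|_\infty\,\alpha(E,E')$ for functions $U,U'$ of the observations on $E,E'$. Together with (H₁), it gives
$$|\operatorname{Cov}(\xi^y_{\mathbf i},\xi^y_{\mathbf i'})|\le C\min(p^2,\|\mathbf i-\mathbf i'\|^{-\mu}),\qquad\mathbf i\neq\mathbf i'.$$
Splitting the sum at distance $p^{-1/N}$ and using $\theta\ge2$, we obtain
$$\operatorname{Var}\bar\xi_l\le C(p+p^{\theta-1})/v\le Cp/v.$$

*Step 3: detecting a bad block from few sites.* Fix $l$ and an integer $m\ge1$. Let $\pi_0=\mathbb E\bar\xi_l\le\Lambda p$ and
$$H=8\big(1+\sqrt{\Lambda mp}+m\delta\big),\qquad\Gamma=\frac{2H}{m\delta}.$$
Let $f(k)$ be the projection of $k-m\pi_0$ onto $[-H,H]$, and put $P(\pi)=\mathbb Ef(\operatorname{Bin}(m,\pi))$. With $S\sim\operatorname{Bin}(m-1,\pi)$,
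$$P'(\pi)=m\,\mathbb E[f(S+1)-f(S)]\in[0,m].$$
Suppose that $|\pi-\pi_0|\le\delta$. Then $|\mathbb ES-m\pi_0|+1\le H/4$ and $\operatorname{Var}S\le H^2/64$. By Chebyshev's inequality, $|S-m\pi_0|\le H-1$ with probability at least $1/2$. Hence $P'(\pi)\ge m/2$.

It follows that $\phi_l=(P(\bar\xi_l)-P(\pi_0))/(m\delta)$ satisfies
$$\phi_l^2\ge\tfrac14\ \text{ if the block is bad},\qquad\mathbb E\phi_l^2\le\delta^{-2}\operatorname{Var}\bar\xi_l\le CJA(u).\tag{8}$$

Draw $m$ sites of $\mathcal A_l$ uniformly with replacement. Given the field, the sum of $\xi^y$ over the draws is $\operatorname{Bin}(m,\bar\xi_l)$. Let $S_l',S_l''$ be two such sums, with all draws independent of one another and of the field. Put
$$G_l=\frac{(f(S_l')-P(\pi_0))(f(S_l'')-P(\pi_0))}{(m\delta)^2}.$$
Then $|G_l|\le\Gamma^2$. Given the field, the $G_l$ are independent with means $\phi_l^2$. Given the draws, $G_l$ depends on at most $2m$ sites of $\mathcal A_l$.

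*Step 4: proof of (i).* Condition on the draws, apply the covariance inequality $j-1$ times to $G_1\cdots G_j$, and average. Since the draws for different blocks are independent,
$$\mathbb E\prod_{l\le j}\phi_l^2\le\prod_{l\le j}\mathbb E\phi_l^2+C_j\Gamma^{2j}m^\nu v^{-\theta}.$$
We choose $m$ as follows:

- if $\nu\ge2j$, take $m=1$, so that $\Gamma\le C/(pu)$;
- if $j\le\nu<2j$, take $m=\lceil1/p\rceil$, so that $\Gamma\le C/u$;
- if $\nu<j$, take $m=\lceil1/(pu^2)\rceil$, so that $\Gamma\le C$.

In each case $\Gamma^{2j}m^\nu\le C_ju^{-\gamma_j}$. By (8), any $j$ given blocks are all bad with probability at most $C_J(A^j+B_j)$. A union bound proves (i).

*Step 5: proof of (ii).* Take $m=\lceil1/(pu^2)\rceil$, so that $\Gamma\le C$. Using one further independent uniform draw per block, replace $G_l$ by a variable $\eta_l\in\{-\Gamma^2,\Gamma^2\}$ with conditional mean $G_l$.

If at least $J/4$ blocks are bad, then $\sum_l\phi_l^2\ge J/16$. By Hoeffding's inequality, applied conditionally on the field, this event has probability at most
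$$\mathbb P\Big(\sum_l\eta_l\ge J/32\Big)+e^{-cJ}.$$

Now condition on all the draws. The sum $\eta_1+\dots+\eta_{l-1}$ takes at most $J$ values, and $\eta_l$ takes two. By (H₄), their joint law is within $J\Lambda(2mJ)^\nu v^{-\theta}$ of the product law in total variation.

Iterate over $l$ and average over the draws. The law of $\sum_l\eta_l$ is then within
$$J^2\Lambda(2mJ)^\nu v^{-\theta}\le CJ^{\nu+\theta+2}B_\infty(u)$$
of the law of a sum of independent copies of the $\eta_l$. By (8), these copies have means at most $1/64$ when $C_1$ is large enough. A second application of Hoeffding's inequality proves (ii). □

The proof of Lemma 7 rests on the following construction. Let $W$ be a set of $V$ sites, let $M=Vp$, and assume that $u\le1/2$ and $Mu^2\ge1$. Under $\mathbb U$, the $Z_{\mathbf i}$ are independent and uniform on $\mathbb B\times[0,1]$. For $\mathbf i\in W$, let
$$\zeta_{\mathbf i}=a_{\mathbf i}(X_{\mathbf i})\big(\mathbf 1\{Y_{\mathbf i}\le\alpha\}-\alpha\big),$$
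where $0\le a_{\mathbf i}\le1$ and $a_{\mathbf i}(z)=0$ for $\|z-x\|>b$. Let $\mathbb U_u$ have density $\prod_{\mathbf i\in W}(1+u\zeta_{\mathbf i})$ with respect to $\mathbb U$.

Let $\mathcal G$ be the event that at most $2M$ sites of $W$ satisfy $\|X_{\mathbf i}-x\|\le b$. By Markov's inequality, $\mathbb U_u(\mathcal G)\ge1/2$.

**Lemma 8.** *For $\varepsilon>0$ and $1\le j\le\lceil\nu\rceil$, there is a law $\mathbb Q$ of $(Z_{\mathbf i})_{\mathbf i\in W}$ such that:*

*(i) the $X_{\mathbf i}$ are independent, and each $Z_{\mathbf i}$ is uniform on $\mathbb B\times[0,1]$;*

*(ii) on each $E\subset W$, the marginals of $\mathbb Q$ and $\mathbb U$ are within $\varepsilon|E|^\nu V^{-\theta}$ in total variation;*

*(iii) $\mathbb Q(\cdot)\ge c_\varepsilon\min\{(Mu^2)^{1-j},V^{-\theta}u^{-\gamma_j}\}\ \mathbb U_u(\cdot\cap\mathcal G)$.*

**Proof.** Expectations are taken under $\mathbb U$. Let $e_l(E)$ be the elementary symmetric polynomial of degree $l$ in $(\zeta_{\mathbf i})_{\mathbf i\in E}$, and put $\Phi_E(z)=\sum_{l\ge0}z^le_{2l}(E)$. For complex $s$,
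$$\Phi_E(s^2)=\tfrac12\prod_{E}(1+s\zeta_{\mathbf i})+\tfrac12\prod_{E}(1-s\zeta_{\mathbf i}).\tag{9}$$
Define
$$\Psi_E=\Phi_E(u^2)-\sum_{k=0}^{j-1}\lambda_k\Phi_E(-k/M),\qquad\lambda_k=\prod_{\substack{0\le k'<j\\k'\ne k}}\frac{Mu^2+k'}{k'-k}.$$
We have $|\lambda_k|\le C(Mu^2)^{j-1}$. By Lagrange interpolation, the terms of $\Phi_E$ with $l<j$ cancel in $\Psi_E$.

Let $\mathbb Q$ have density $1+\eta\mathbf 1_{\mathcal G}\Psi_W$, where
$$\eta=2c_\varepsilon\min\{(Mu^2)^{1-j},V^{-\theta}u^{-\gamma_j}\}.$$
On $\mathcal G$, formula (9) with $s$ purely imaginary gives
$$|\Phi_W(-k/M)|\le\prod_W(1+k\zeta_{\mathbf i}^2/M)^{1/2}\le e^k.$$
For small $c_\varepsilon$, the density is therefore at least $\eta\mathbf 1_{\mathcal G}\Phi_W(u^2)$. By (9), it is nonnegative and (iii) holds.

Given all the covariates, the $\zeta_{\mathbf i}$ are independent and centred. Integrating out the responses outside $E$ thus turns $\Psi_W$ into $\Psi_E$, and leaves $\mathbf 1_{\mathcal G}$ unchanged. Since $\Psi_E=0$ for $|E|\le1$, the measure $\mathbb Q$ is a probability and satisfies (i). Moreover, the distance in (ii) is at most $\eta\,\mathbb E|\Psi_E|$.

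Let $m=|E|$ and $h=\min(mp,\sqrt{mp})$, so that $h^2\le M$. The triangle inequality gives $\mathbb E|e_l(E)|\le(mp)^l/l!$, and orthogonality gives $\mathbb Ee_l(E)^2\le(mp)^l/l!$. Hence $\mathbb E|e_l(E)|\le h^l/\sqrt{l!}$.

Write $\Phi_E^*$ for the part of $\Phi_E$ with $l\ge j$. Then
$$\mathbb E|\Phi_E^*(z)|\le C(|z|h^2)^j\quad\text{whenever }|z|h^2\le j.$$
This bounds $\mathbb E|\Phi_E^*(u^2)|$ by $C(uh)^{2j}$ if $uh\le1$. If $uh>1$, we use that $\Phi_E(u^2)$ is nonnegative with mean $1$, which gives
$$\mathbb E|\Phi_E^*(u^2)|\le1+\sum_{l<j}(uh)^{2l}\le C(uh)^{2j-2}.$$
The other terms of $\Psi_E$ contribute at most
$$C(Mu^2)^{j-1}(h^2/M)^j=C(uh)^{2j-2}\,h^2/M,$$
and $h^2/M\le\min(1,u^2h^2)$. Altogether,
$$\mathbb E|\Psi_E|\le C(uh)^{2j-2}\min(1,uh)^2\le C(uh)^{2\min(j,\nu)},$$
because $j-1<\min(j,\nu)\le j$.

Finally, $\min(2j,\nu)$ lies between $\min(j,\nu)$ and $2\min(j,\nu)$, so $h^{2\min(j,\nu)}\le(mp)^{\min(2j,\nu)}$. Thus $\mathbb E|\Psi_E|\le Cu^{\gamma_j}m^\nu$, and (ii) holds for small $c_\varepsilon$. □

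**Proof of Lemma 7.** With $\rho$ as in (1), let $L=\lceil n\rho\rceil$ and $W=\{\mathbf i:\|\mathbf i\|_\infty\le3L\}$. Take
$$a_{\mathbf i}(z)=\big(1-\|z-x\|^{s_1}/u\big)_+\ \min\big\{1,(3-\|\mathbf i\|_\infty/L)_+\big\}.$$
Then $\hat nu^{\sigma_\iota}\le V\le13^N\hat nu^{\sigma_\iota}$, so $1\le Mu^2\asymp1/A(u)$. Apply Lemma 8 with $\varepsilon=(18\sqrt N)^{-\mu}/3$ and an index $j\le\lceil\nu\rceil$ attaining $\Delta(u)$. This gives
$$\mathbb Q(\cdot)\ge c\,\Delta(u)\,\mathbb U_u(\cdot\cap\mathcal G).\tag{10}$$

*Step 1: a stationary field.* We scatter copies of $W$ by Matérn's hard-core thinning. Mark the sites of $\mathbb Z^N$ independently with probability $\pi=(13L)^{-N}/2$. Let $\omega$ be the set of marked sites with no other marked site within sup-distance $6L$. The cubes $\mathbf c+W$, $\mathbf c\in\omega$, are disjoint.

Given $\omega$, put independent copies of $\mathbb Q$ on these cubes and independent uniform variables elsewhere. Call this conditional law $\mathbb Q_\omega$, and let $\overline{\mathbb Q}$ be its average over $\omega$.

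The law $\overline{\mathbb Q}$ is strictly stationary. By Lemma 8(i), it satisfies (H₁)–(H₃) with $t=\alpha$. Each $Z_{\mathbf i}$ can be generated from independent variables attached to the sites within sup-distance $9L$ of $\mathbf i$. Sets at Euclidean distance greater than $18\sqrt NL$ are therefore independent.

On a finite set $E$, the total variation distance between $\mathbb Q_\omega$ and $\mathbb U$ is at most
$$\varepsilon V^{-\theta}\sum_{\mathbf c\in\omega}|E\cap(\mathbf c+W)|^\nu\le\varepsilon L^{-\mu}|E|^\nu,\tag{11}$$
since $\nu\ge1$. The same bound holds for $\overline{\mathbb Q}$. As $\mathbb U$ is a product law, it follows that
$$\alpha(E,E')\le3\varepsilon L^{-\mu}(|E|+|E'|)^\nu.$$
Together with the finite range, this proves (H₄). Hence $\overline{\mathbb Q}\in\mathcal P_0$.

*Step 2: the alternatives.* Call $\omega$ *favourable* if it contains a point $\mathbf c$ with $\|\mathbf c-\mathbf i_0\|_\infty\le L$. There is at most one such point, and each site belongs to $\omega$ with probability at least $\pi/2$. So $\omega$ is favourable with probability at least $(2L+1)^N\pi/2\ge c$.

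For such an $\omega$, define $\mathbb P_\omega$ from $\mathbb Q_\omega$ by replacing $\mathbb Q$ with $\mathbb U_u$ on $\mathbf c+W$. Under $\mathbb P_\omega$ the covariates are independent and uniform, and
$$F_{\mathbf i}(y|z)=y+u\,a_{\mathbf i-\mathbf c}(z)\big(\min(y,\alpha)-\alpha y\big),\qquad0\le y\le1.$$
Thus (H₁) and (H₂) hold. Since $a_{\mathbf i_0-\mathbf c}(x)=1$, the target is
$$t_u=\frac{\alpha}{1+u(1-\alpha)}\le\alpha-2c_0u.$$
Condition (H₄) follows as in (11), by comparison with the product law that equals $\mathbb U_u$ on $\mathbf c+W$ and $\mathbb U$ elsewhere.

If $\iota=1$, then $\rho^{s_2}=u$, and
$$u|a_{\mathbf i}(z)-a_{\mathbf i'}(z')|\le\|z-z'\|^{s_1}+u\min\Big(1,\frac{\|\mathbf i-\mathbf i'\|}{n\rho}\Big)\le\|z-z'\|^{s_1}+\Big\|\frac{\mathbf i-\mathbf i'}n\Big\|^{s_2}.$$
So (H₃) holds and $\mathbb P_\omega\in\mathcal P_1$.

If $\iota=0$, then $L=n$, and $a_{\mathbf i-\mathbf c}$ does not depend on $\mathbf i\in\mathcal I_n$. On $\mathcal I_n$, the law $\mathbb P_\omega$ then coincides with that of an i.i.d. field in $\mathcal P_0$ with target $t_u$.

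*Step 3: comparison.* Suppose that the first inequality of the lemma fails, and let $\mathcal E=\{|T-\alpha|\ge c_0u\}$. For each favourable $\omega$ we have $\mathbb P_\omega(\mathcal E)\ge3/4$. Hence $\mathbb P_\omega(\mathcal E\cap\mathcal G)\ge1/4$, where $\mathcal G$ refers to the cube $\mathbf c+W$. By (10), $\mathbb Q_\omega(\mathcal E)\ge c\Delta(u)$. Averaging over $\omega$ gives
$$\overline{\mathbb Q}(\mathcal E)\ge c\Delta(u).$$

Step 2 also applies to the configuration $\omega=\{\mathbf i_0\}$. The density of this $\mathbb P_\omega$ with respect to $\mathbb U$ has second moment at most $(1+pu^2)^V\le e^{Mu^2}$. The Cauchy–Schwarz inequality gives
$$\mathbb U(\mathcal E)\ge\tfrac9{16}e^{-Mu^2}\ge c\,e^{-C/A(u)}.$$
Both $\overline{\mathbb Q}$ and $\mathbb U$ belong to $\mathcal P_0$ and have target $\alpha$. This proves the second inequality. □
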